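# Detecting Dynamic Structure from Bandit Feedback with Small Memory: Nonvanishing Sums Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden dynamical system is observed through $T$ bandit rewards with noise level $R$. We determine which dynamics a learner with small memory can detect. The answer is given by *iterated sums*, which are built from normalized weighted sums and products over disjoint time intervals. For every adaptive learner with $S$ bits, we construct a random iterated sum of bounded degree that is nonvanishing, at level about $R/\sqrt S$, on every trajectory the learner can tell from noise. Conversely, a nonvanishing iterated sum gives a test with logarithmic memory. This yields a noise-free formula for the sample complexity exponent under $T^{o(1)}$ memory, for every class of systems and every arm set. We then apply the formula to polynomial phases of degree $k$, the signals behind Weyl sums. With unrestricted memory, $R^{2+o(1)}$ samples suffice. With small memory, $R^{4k-o(1)}$ are necessary, and the exponent equals $4k$ if and only if the Prouhet–Tarry–Escott problem has an ideal solution of size $k$. In particular, it equals $4k$ for $k\le10$ and $k=12$.

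## 1 Introduction

Recovering the structure of a dynamical system from noisy scalar measurements is a basic task in system identification and signal processing. Ohnishi, Ishikawa, Kuroki and Ikeda (2024) studied it under bandit feedback. They estimate periods and eigenvalues with exponential sums, chosen so that the noise cancels while the signal survives. They leave open when this separation is possible in general, how to prove lower bounds, and what else number theory can say about estimation.

Unlike a likelihood search, a weighted sum can be updated in a few registers as the rewards arrive. We therefore ask: *which dynamic structures can be detected by any procedure with small memory?* We show that sums, suitably iterated, already achieve the best exponent available to such a procedure.

**Dynamic structure in bandit feedback.** Let $\mathcal X\subset\mathbb R^d$ be a set of arms and $\Theta\subset\mathbb R^d$ a set of states, with $|x^\top\vartheta|\le1$ for all $x\in\mathcal X$ and $\vartheta\in\Theta$. At time $t$ the learner chooses $x_t\in\mathcal X$ and receives
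$$r_t=x_t^\top\theta_t+\eta_t .$$
The trajectory $\theta=(\theta_1,\dots,\theta_T)\in\Theta^T$ may be an orbit of a map, an observed coordinate of an orbit, or any other sequence.

**Brief overview of the sums used in this work.** Take $\theta_t$ on the unit circle in $\mathbb C$. The sum $T^{-1/2}\sum_te^{-2\pi i\alpha t}\theta_t$ has size about one for independent uniform phases, and size $\sqrt T$ for a rotation of frequency $\alpha$. The sum
$$M^{-1/2}\sum_{b=0}^{M-1}\theta_{4b+1}\,\overline{\theta_{4b+2}}\;\overline{\theta_{4b+3}}\,\theta_{4b+4}$$
has size $\sqrt M$ for every quadratic phase. Iterated sums allow any bounded nesting of these operations.

**Our contributions.**

1. Every small-memory learner can be converted into a random iterated sum (Theorem 5.2). Nothing is assumed about the dynamics, and the constants do not depend on the dimension or the arms.
2. The optimal small-memory exponent of any class of trajectories equals the growth exponent of its nonvanishing iterated sums (Corollary 5.3).
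3. For polynomial phases we determine this exponent within a factor of two for every degree $k$. We prove that it equals $4k$ exactly when a classical Diophantine system is solvable (Theorem 5.6).

**Summary of technical contributions and challenges.** The Taylor coefficients of a learner's likelihood ratio can be dominated by rare events, so they cannot be used directly. We construct a truncated expansion that keeps a martingale structure, and show by duality that its terms are mixtures of truncated iterated sums. For polynomial phases we then need moment bounds for all iterated sums. They come from a decoupling inequality for signed clusters of points on the moment curve.

**Notations.** We write $[T]=\{1,\dots,T\}$ and $e(u)=e^{2\pi iu}$. Time intervals are nonempty sets of consecutive integers. TV is total variation distance, and $\mathrm{He}_m$ is the monic Hermite polynomial. The relation $A\lessapprox B$ means $A\le T^{o(1)}B$. For martingale differences $d_i$ and $q\ge2$, the inequalities of Burkholder and Minkowski give
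$$\Big\|\sum_id_i\Big\|_q^2\le C_q\sum_i\|d_i\|_q^2. \tag{1.1}$$

## 2 Motivations

### 2.1 Scientific (theoretical) motivation

Without a resource constraint, much of the arithmetic of a system is irrelevant to detection. Any family of unit-amplitude signals with polynomially many distinguishable segments can be detected by exhaustive search from about $R^2$ samples. A memory bound brings the structure back. It turns the feasibility of filtering into a minimax question, and our answer to that question involves only cancellation in sums.

### 2.2 Practical motivation

Radar returns from accelerating targets and signals from slowing rotators have polynomial phases. When they are weak, a receiver must either store a long record or process it on arrival. Our results quantify the extra observation time that the second choice costs.

## 3 Related work

Ohnishi et al. (2024) prove upper bounds for nearly periodic systems. Detection without memory limits is studied for oscillations by Juditsky and Nemirovski (2015), and for general signal spaces by Lev et al. (2015). For polynomial phases, the transform of Peleg and Friedlander (1995) applies Weyl differencing. It multiplies $2^{k-1}$ samples, so its sample exponent is exponential in $k$.

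Memory–sample lower bounds are known for parities and related learning problems (Raz, 2016; Garg et al., 2018). They are also known for planted structures (Shamir, 2014; Braverman et al., 2016; Dagan and Shamir, 2018; Garg et al., 2026). These works give sufficient conditions for hardness when samples repeatedly carry the same hidden structure. The case $k=1$ of Theorem 5.6 is essentially such a problem after a blockwise Fourier transform, and we do not claim it as new. We know of no earlier characterization for arbitrary time-varying signals.

The closest method is "bounded independence plus noise" (Haramaty et al., 2018; Forbes and Kelley, 2018). From it we take the idea of expanding a branching program only to a fixed degree. The error bound of Forbes and Kelley grows linearly in the width $2^S$, and it concerns inputs with limited independence. Our theorem applies to each trajectory separately and loses a factor $\sqrt S$ in the noise level. It can be read as a rigorous streaming counterpart of the low-degree heuristic (Hopkins, 2018; see also Hsieh et al., 2026).

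We also borrow the following:

- the assembly of multiplicative expansions from short intervals, as in rough path theory (Lyons, 1998);
- the argument behind the level-one inequality (O'Donnell, 2014);
- decoupling for the moment curve (Bourgain et al., 2016), iterated over scales as in Pramanik and Seeger (2007) and Beltran et al. (2021).

Unweighted iterated sums appear as time-series features in Diehl et al. (2020).

## 4 Problem definition

### 4.1 Problem setting

**Assumption 1 (Noise and null hypothesis).** Let $R\ge1$. We work in either of two models.

- **(M)** Given past arms and rewards and the current arm, $\eta_t$ is centered and $R$-sub-Gaussian, with otherwise unknown law. The null hypothesis is $\theta_t\equiv0$. We put $\pi=\delta_0$.
- **(G)** The $\eta_t$ are independent $N(0,R^2)$. Under the null hypothesis the $\theta_t$ are independent with a given law $\pi$ on $\Theta$, possibly a point mass.

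Model (M) has the noise of Ohnishi et al. (2024). By Hoeffding's lemma it includes *binary rewards* $r_t\in\{\pm R\}$ with mean $x_t^\top\theta_t$.

**Assumption 2 (Memory).** An *$S$-bit learner* has a state $v_t\in\{0,1\}^S$, with $v_0$ fixed. The arm $x_t$ is a function of $v_{t-1}$, and $v_t$ is a measurable function of $(v_{t-1},r_t)$. These functions may depend arbitrarily on $t$ and on a private, finitely valued random seed. The seed does not count as memory. The output depends on the seed and $v_T$.

Let $P_\theta$ and $P_0$ be the laws of the pair (seed, $v_T$) under $\theta$ and under the null. In (M) these laws refer to binary rewards.

A *class* is a sequence $\mathcal C=(\mathcal C_T)$ with $\mathcal C_T\subset\Theta^T$. A learner *detects* $\mathcal C_T$ if it distinguishes each $\theta\in\mathcal C_T$ from the null with both error probabilities at most $1/3$, for every admissible noise.

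For $\beta\ge0$, let $\kappa_\beta(\mathcal C)$ be the supremum of those $\kappa\ge0$ for which learners with $S\le T^{\beta+o(1)}$ detect $\mathcal C_T$ at $R=T^\kappa$ for all large $T$. Empty suprema are zero. Thus $1/\kappa_0$ is the exponent of $R$ in the small-memory sample complexity. Our questions are:

- Can $\kappa_0$ be read off from the noiseless trajectories?
- How much can additional memory or adaptive arms help?
- What is $\kappa_0$ for the signals that generate Weyl sums?

### 4.2 Iterated sums

For an arm $x$, put
$$\ell_{x,m}(\vartheta)=\tfrac12\Big[(x^\top\vartheta)^m-\int(x^\top\vartheta')^m\,d\pi(\vartheta')\Big],\qquad\text{so that } |\ell_{x,m}|\le1 .$$
In (G) every $m\ge1$ is allowed. In (M) only $m=1$ is allowed.

**Definition 4.1 (Iterated sum).** An *iterated sum*, or *formula*, of degree $m$ on an interval $J\subset[T]$ is one of the following:

1. a leaf $\ell_{x,m}(\theta_t)$ with $t\in J$;
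2. a product $AB$ of formulas on disjoint subintervals of $J$, whose degrees add up to $m$;
3. a sum $\sum_ic_iG_i$ of formulas of degree $m$ on pairwise disjoint subintervals of $J$, with $c_i\in\mathbb C$ and $\sum_i|c_i|^2\le1$. The empty sum is allowed.

The *order* of a formula is the maximum of its degree and its nesting depth. Random formulas always have finitely supported laws.

**Definition 4.2 (Nonvanishing).** A formula $F$ *fires on $\theta$ at level $\tau\ge1$* if some subformula $G$, possibly $F$ itself, satisfies $|G(\theta)|>\tau^{\deg G}$.

Let $\omega(\mathcal C)$ be the supremum of those $\kappa\ge0$ for which there are random formulas $F_T$ of bounded order with
$$\inf_{\theta\in\mathcal C_T}\Pr\big(F_T\text{ fires on }\theta\text{ at level }T^\kappa\big)\ge T^{-o(1)} .$$

This definition involves neither $R$ nor a learner. By induction $|G|\le|J|^{\deg G/2}$, so nothing fires at level $\sqrt T$.

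## 5 Algorithms and theory

### 5.1 General systems

A formula can be evaluated on the reward stream by replacing its leaves with unbiased estimates.

> **Algorithm 1 (Nonvanishing-sum test).**
> **Input:** formulas $F_1,\dots,F_n$ and a level $\tau$.
>
> For $t=1,\dots,T$:
> 1. Draw $b\in[n]$ uniformly.
> 2. If $F_b$ has a leaf $\ell_{x,m}(\theta_t)$, pull $x$ and estimate that leaf by $\frac n2\big[R^m\mathrm{He}_m(r_t/R)-\int(x^\top\vartheta)^md\pi(\vartheta)\big]$. Otherwise pull a fixed arm.
> 3. Estimate the time-$t$ leaves of the other formulas by zero.
> 4. Update the running sums and products. Raise an alarm if the estimate $\hat G$ of a completed subformula has $|\hat G|>\frac12\tau^{\deg G}$.

**Proposition 5.1 (Sufficiency).** *Fix $D$ and $\delta>0$. Let the $F_b$ have order at most $D$, let $nRT^\delta\le\tau\le\sqrt T$, and let $T$ be large. Algorithm 1 chooses arms nonadaptively and uses $O(n\log T)$ bits. If some $F_b$ fires on $\theta$ at level $\tau$, it raises an alarm with probability at least $1-1/T$. Under the null it does so with probability at most $1/T$.*

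*Proof.* Fix $q\ge2$. Let $G$ have degree $m$, and suppose no proper subformula of $G$ fires. We claim that, given the history before the interval of $G$, the error $\hat G-G$ has mean zero and $L^q$ norm at most $CnR\tau^{m-1}$.

For a leaf, the estimate is unbiased and has norm at most $CnR^m$. For a sum, use (1.1). For a product with $A$ preceding $B$, write
$$\hat A\hat B-AB=(\hat A-A)B+\hat A(\hat B-B)$$
and condition on the history before $B$. This proves the claim by induction. Under the null, the same argument applies with every true value replaced by zero.

Markov's inequality gives $\Pr(|\hat G-G|>\tau^m/4)\le CT^{-\delta q}$. Take $q=\max\{2,4/\delta\}$. Under $\theta$, apply this to a minimal firing subformula. Under the null, apply it to all subformulas, of which there are at most $n(D+1)T$.

In each $F_b$, the subformulas whose intervals contain the current time form a chain, so $D+1$ registers suffice. Before an alarm, all completed values are at most $T^D$. Rounding to precision $T^{-C}$ therefore changes every estimate by less than $1/8$. ∎

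Our main result is the converse. It is proved in Appendix A.

**Theorem 5.2 (Necessity).** *For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, with the following property. Let $T\ge C$, $S\ge1$ and*
$$\tau:=\frac{R}{T^\delta\sqrt S}\ge1 .$$
*In either model, for every $S$-bit learner there is a random formula $F$ of order at most $C$ such that, for every $\theta\in\Theta^T$,*
$$\mathrm{TV}(P_\theta,P_0)\le T^{-\delta/4}+C\log T\cdot\Pr(F\text{ fires on }\theta\text{ at level }\tau).$$

The law of $F$ does not depend on $\theta$. This is what allows us to pass to classes.

**Corollary 5.3.** *For every class $\mathcal C$ and every $\beta\ge0$,*
$$\kappa_0(\mathcal C)=\omega(\mathcal C),\qquad \kappa_\beta(\mathcal C)\le\omega(\mathcal C)+\beta/2 .$$
*Every exponent below $\kappa_0$ is achieved by a nonadaptive learner with $O(\log^2T)$ bits.*

*Proof.* Suppose a learner with $S\le T^{\beta+o(1)}$ detects $\mathcal C_T$ at $R=T^\kappa$, where $\kappa>\beta/2$. Then $\mathrm{TV}(P_\theta,P_0)\ge1/3$ on $\mathcal C_T$. For small $\delta$, Theorem 5.2 gives a random formula that fires on each $\theta\in\mathcal C_T$ at level $T^{\kappa-\beta/2-2\delta}$ with probability at least $c/\log T$. This proves the upper bounds.

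Conversely, suppose $F$ fires at level $T^\kappa$ with probability at least $p\ge T^{-o(1)}$. Run Algorithm 1 on $\lceil3/p\rceil$ independent copies. It detects $\mathcal C_T$ whenever $R\le T^{\kappa-2\delta}$. The first paragraph shows that we may take $p=c/\log T$, which gives the last assertion. ∎

Lower bounds now reduce to moment estimates. Let $j>0$, and let $\theta$ be random in $\mathcal C_T$. Consider the condition
$$\mathbb E\,|G(\theta)|^{2j/\deg G}\lessapprox|J|\quad\text{for every formula $G$ on every interval $J$,} \tag{5.1}$$
uniformly over formulas of any fixed order.

**Lemma 5.4.** *If (5.1) holds, then $\omega(\mathcal C)\le1/(2j)$. Moreover, if $R/\sqrt S\ge T^{1/(2j)+\delta}$ for a fixed $\delta>0$, then $\mathbb E\,\mathrm{TV}(P_\theta,P_0)\to0$ for every sequence of $S$-bit learners.*

*Proof.* Subformulas at the same depth live on disjoint intervals. By Markov's inequality and a union bound, any fixed formula fires with probability $\lessapprox T\tau^{-2j}$. Average over random formulas, and apply Theorem 5.2 with a smaller $\delta$ for the second assertion. ∎

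The second assertion says that the final memory is asymptotically independent of the trajectory. It therefore rules out estimation as well as detection.

We will use two pointwise inequalities. For a product with degrees $a+b=m$, the weighted arithmetic–geometric mean inequality gives
$$|AB|^{2u/m}\le|A|^{2u/a}+|B|^{2u/b}\qquad(u>0). \tag{5.2}$$
For a sum, Cauchy–Schwarz gives
$$\Big|\sum_ic_iG_i\Big|^q\le\Big(\sum_i|G_i|^2\Big)^{q/2}\le\sum_i|G_i|^q\qquad(0<q\le2). \tag{5.3}$$

**Proposition 5.5 (Moment matching).** *Let $j$ be a positive integer. Suppose the joint moments of $\theta$ up to order $2j-2$ equal those of an i.i.d. sequence in $\Theta$ under which all leaves are centered. Then (5.1) holds.*

*Proof.* Let $G$ have degree $m$ and interval $J$. We claim that for every integer $u\ge1$,
$$|G|^{2u/m}\le\sum_i|Q_i|^2\quad\text{pointwise},$$
where there are at most $|J|$ terms, and each $Q_i$ is a product of subformulas of total degree at most $u-1$. Repeated factors are allowed.

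For a leaf take $Q_1=1$. For a product use (5.2). For a sum $G=\sum_ic_iG_i$, write $u=hm+u'$ with $1\le u'\le m$. By (5.3),
$$|G|^{2u/m}\le|G^h|^2\sum_i|G_i|^{2u'/m}.$$
The claim for the $G_i$ with parameter $u'$ gives products of degree at most $hm+u'-1=u-1$.

Take $u=j$. Each $|Q_i|^2$ has degree at most $2j-2$, so its mean can be computed under the i.i.d. law. Under that law, independence and (1.1) show that every formula is centered and has bounded moments of each fixed order. Hölder's inequality gives $\mathbb E|Q_i|^2\le C$. ∎

### 5.2 Polynomial phases

Consider the skew shift on the $k$-torus,
$$(y_1,\dots,y_k)\mapsto(y_1+\alpha,\;y_2+y_1,\;\dots,\;y_k+y_{k-1}),$$
observed through $e(y_k)\in\mathbb C=\mathbb R^2$. As $\alpha$ and the initial state vary, we obtain the class
$$\mathcal W_k=\{\theta_t=e(p(t)):\ p\text{ a real polynomial of degree at most }k\}.$$
For $k=1$ this is a planar rotation. The arms form the unit circle, and in (G) the law $\pi$ is uniform on the circle. Put $\gamma_k=1/\kappa_0(\mathcal W_k)$.

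Let $P(k)$ be the least $s$ for which two distinct multisets of $s$ integers have equal power sums of orders $1,\dots,k$. Equivalently, $2P(k)$ is the least $\ell^1$ norm of a nonzero integer sequence $\nu$ with
$$\sum_t\nu_tt^i=0\qquad(0\le i\le k).$$
Determining $P(k)$ is the Prouhet–Tarry–Escott problem. Newton's identities give $P(k-1)\ge k$, and a solution attaining equality is called *ideal of size $k$*. Ideal solutions are conjectured to exist for every size. They are known, with all entries distinct, for $k\le10$ and $k=12$ (Borwein et al., 2003).

**Theorem 5.6.** *In model (G), for every $k\ge1$,*
$$\max\{4k,\;2P(k)\}\le\gamma_k\le\min\{4P(k-1),\;k(k+1)+2\}.$$
*If there is no ideal solution of size $k$, then $\gamma_k\ge4k+1/k$. Consequently,*
$$\gamma_k=4k\iff\text{an ideal solution of size $k$ exists.}$$
*The same bounds hold in model (M), except that the upper bound $4P(k-1)$ is asserted only when a minimal solution has distinct entries. In both models $\gamma_k=4k$ for $k\le10$ and $k=12$.*

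The proof is in Appendix B. Since $P(k-1)\le P(k)$, in (G) we always have $2P(k)\le\gamma_k\le4P(k)$.

**Remark 5.7 (Iteration is needed).** Appendix B also shows that formulas of degree one give exactly the exponent $k(k+1)+2$. At $k=10$, thresholding linear filters therefore needs $R^{112+o(1)}$ samples, whereas the optimum is $R^{40+o(1)}$.

**Remark 5.8 (The factor $\sqrt S$ is sharp).** A learner can store $T^\beta$ rounded rewards and evaluate on them all the polynomially many linear sums of Appendix B.3. A union bound shows that this succeeds when $R\le T^{\beta/2-\delta}$. Hence, for $0\le\beta\le1$,
$$\frac\beta2\le\kappa_\beta(\mathcal W_k)\le\frac\beta2+\frac1{4k}.$$
Letting $k$ grow shows that the coefficient $1/2$ in Corollary 5.3 cannot be lowered. Taking $\beta=1$ gives the unrestricted sample size $R^{2+o(1)}$.

## 6 Discussion and conclusion

Nonvanishing iterated sums characterize small-memory detection from bandit feedback. For the signals behind Weyl sums, the resulting exponent is tied exactly to the existence of ideal Prouhet–Tarry–Escott solutions. The results have the following limits.

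**Detection and estimation:** Our lower bounds apply to estimation, but the matching upper bounds concern detection. Recovering an entire trajectory may need more samples or more memory.

**Optimality of the results:** We determine exponents, so factors $T^{o(1)}$ and bounded noise levels are outside our scope. For $\beta>0$, Corollary 5.3 need not be tight for an individual class. Learners are nonuniform, and Theorem 5.2 does not construct $F$ efficiently.

**The remaining degrees:** We do not settle the Prouhet–Tarry–Escott problem. By Theorem 5.6, deciding whether $\gamma_k=4k$ in model (G) is equivalent to its ideal case of size $k$.

## Appendix A. Proof of Theorem 5.2

Put $\varepsilon=T^{-\delta/2}$ and $D=\lceil4/\delta\rceil$. Then $\varepsilon^D\le T^{-2}$, and $R\ge T^\delta$ by hypothesis. Constants depend only on $\delta$, the horizon $T$ is large, and firing is always at level $\tau$.

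### A.1 Preparations

Fix the seed until A.5. Modify the learner so that after each step, with probability $T^{-2}$, its state is replaced by a uniform one. This changes $P_\theta$ and $P_0$ by at most $1/T$ each.

The states form a Markov chain both under the null and under any fixed $\theta$. Every transition probability across an interval is now at least $2^{-S}T^{-2}\ge e^{-Q}$, where $Q=3S\log T$. Below, $\mathbb E$ refers to the null.

Split $[T]$ recursively into nearly equal halves, and call the resulting intervals *dyadic*. They form $H=O(\log T)$ generations, each consisting of disjoint intervals. Write $J'$ and $J''$ for the left and right halves of $J$.

Let $\mathcal G_J$ be generated by the two states just before and just after $J$. Let $X_J$ be the ratio of the probabilities of this transition under $\theta$ and under the null. The Chapman–Kolmogorov equation gives
$$X_J=\mathbb E[X_{J'}X_{J''}\mid\mathcal G_J],\qquad \mathrm{TV}(P_\theta,P_0)=\mathbb E(1-X_{[T]})_+ . \tag{A.1}$$
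Also $X_{\{t\}}=\mathbb E[L_t\mid\mathcal G_{\{t\}}]$, where $L_t$ is the likelihood ratio of $r_t$ given $x_t$.

**Lemma A.1.** *Let $\rho=C(\log T)/R$. There are functions $\zeta_m(x,r)$, $m\le D$, not depending on $\theta$, that are centered under the null for each $x$ and satisfy $|\zeta_m|\le\rho^m$ and*
$$\mathbb E\Big|L_t-1-\sum_{m\le D}\zeta_m(x_t,r_t)\,\ell_{x_t,m}(\theta_t)\Big|\le T^{-2}.$$

*Proof.* For binary rewards, $L_t=1+r_tx_t^\top\theta_t/R^2$. Take $\zeta_1=2r/R^2$ and let the other terms vanish.

In (G), let $\varphi$ be the $N(0,R^2)$ density and $q_x$ the null density of the reward. The Hermite generating function gives
$$L_t-1=\sum_{m\ge1}\tilde\zeta_m\,\ell_{x_t,m}(\theta_t),\qquad \tilde\zeta_m=\frac{2\varphi(r)}{q_x(r)}\,\frac{\mathrm{He}_m(r/R)}{R^m\,m!}.$$
Each $\tilde\zeta_m$ is centered and $\mathbb E|\tilde\zeta_m|\le2R^{-m}$. The terms with $m>D$ therefore contribute $O(T^{-4})$ in $L^1$. By Cauchy–Schwarz under $\varphi$, so does the event $|r|>R\log T$. Off that event, $\varphi/q_x\le2$ and $|\mathrm{He}_m(r/R)|\le C(\log T)^m$. Restrict $\tilde\zeta_m$ to $|r|\le R\log T$ and subtract its mean. ∎

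### A.2 Truncated formulas

For dyadic $J$, let $\mathcal F_m(J)$ consist of the formulas
$$F=\sum_{K\in\mathcal U}c_KY_K,\qquad c_K\in\mathbb R,\quad\sum_Kc_K^2\le1,$$
where $\mathcal U$ is a family of disjoint dyadic subintervals of $J$. If $K$ is a singleton, the term $Y_K$ is a leaf of degree $m$. Otherwise $Y_K=A_KB_K$, with $A_K\in\mathcal F_a(K')$ and $B_K\in\mathcal F_{m-a}(K'')$ for some $1\le a<m$ that may depend on $K$. These formulas have depth at most $2m-1$.

We attach two functions of $\theta$ to $F$:
$$F^*=F\cdot\mathbf 1\{F\text{ does not fire}\},\qquad F^\flat=\sum_Kc_KY_K^\flat .$$
Here $Y^\flat=Y$ for a leaf, and $(AB)^\flat=A^*B^\flat$. The first function is bounded by $\tau^m$. The second is linear in the right-hand factors, which preserves the martingale structure. The next lemma controls their difference.

**Lemma A.2.** *For $F\in\mathcal F_m(J)$ there is a list of formulas $G\in\mathcal F_{m'}(I)$, with $m'\le m$, dyadic $I\subset J$, and at most $m$ formulas for each $I$, such that for every $\theta$,*
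$$|F^\flat-F^*|\le2\tau^m\,n(F).$$
*Here $n(F)$ is the number of members of the list that fire on $\theta$.*

*Proof.* We use induction on $m$. The list consists of the restrictions $F_I=\sum_{K\subset I}c_KY_K$ for all dyadic $I\subset J$, together with the lists of all the $B_K$. Each $I$ lies in at most one $K''$, which gives the bound on multiplicity.

Put $Z_I=\sum_{K\subset I}c_K\tilde Y_K$, where $\tilde Y=Y$ for a leaf and $\tilde Y=A^*B^*$ for a product. Then $|\tilde Y_K|\le\tau^m$, and the induction hypothesis gives
$$|F^\flat-Z_J|\le2\tau^m\sum_Kn(B_K).$$

Let $n_I$ count the dyadic subintervals of $I$, including $I$, whose restrictions fire. We show by induction on $|I|$ that $|Z_I|\le\tau^m(1+n_I)$.

- If $F_I$ does not fire, then $Z_I=F_I$ and $|Z_I|\le\tau^m$.
- If $I\in\mathcal U$, then $Z_I$ has a single term and $|Z_I|\le\tau^m$.
- Otherwise $Z_I=Z_{I'}+Z_{I''}$ and $n_I=1+n_{I'}+n_{I''}$.

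If $F$ does not fire, then $Z_J=F^*$. If it fires, then $F^*=0$ and $n_J\ge1$. In both cases $|Z_J-F^*|\le2\tau^mn_J$. Adding the two bounds proves the lemma. ∎

### A.3 Expansion of the learner

Define numbers recursively by
$$\sigma_m=H\Big(\rho^m+\sum_{a=1}^{m-1}b_a\sigma_{m-a}\Big),\qquad b_m=2\sqrt Q\,\sigma_m .$$
Then $b_m=2H\sqrt Q\rho^m+H\sum_ab_ab_{m-a}$, so $b_m\le CH^{2m-1}(\rho\sqrt Q)^m$. The definition of $\tau$ gives
$$b_m\tau^m\le\varepsilon^m\qquad(m\le D). \tag{A.2}$$

We construct $\mathcal G_J$-measurable random functions $U_J^m$ and $V_J^m$ of $\theta$, by induction on $m$. First set
$$\begin{aligned}U^m_{\{t\}}&=\mathbb E[\zeta_m(x_t,r_t)\mid\mathcal G_{\{t\}}]\;\ell_{x_t,m}(\theta_t),\\ U_J^m&=\mathbb E\Big[U_{J'}^m+U_{J''}^m+\sum_{a=1}^{m-1}V_{J'}^aU_{J''}^{m-a}\;\Big|\;\mathcal G_J\Big].\end{aligned} \tag{A.3}$$
The next lemma then defines $V_J^m$.

**Lemma A.3.** *For each $m\le D$, each dyadic $J$ and each value of its two end states, there is a finitely supported probability measure $\mu$ on $\mathcal F_m(J)$ with*
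$$U_J^m=b_m\int F^\flat\,d\mu(F).$$
*We fix such a measure and put $V_J^m=b_m\int F^*\,d\mu(F)$.*

*Proof.* Call $Z$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. These parameters add under arbitrary sums, by Hölder's inequality. Their squares add along a conditionally sub-Gaussian sequence.

For a linear functional $\phi$ on the real functions of $\theta$, let
$$\|\phi\|_{m,J}=\sup_{F\in\mathcal F_m(J)}|\phi(F^\flat)|.$$
Together with the lemma we prove, by induction on $m$, that whenever this supremum is finite,
$$\phi(U_J^m)\text{ is $\sigma_m\|\phi\|_{m,J}$-sub-Gaussian, given the states before $J$.} \tag{A.4}$$

Unrolling (A.3) with the Markov property gives
$$U_J^m=\mathbb E\Big[\sum_{K\subset J}\Delta_K\;\Big|\;\mathcal G_J\Big],$$
where $\Delta_{\{t\}}=U^m_{\{t\}}$ and otherwise $\Delta_K=\sum_aV^a_{K'}U^{m-a}_{K''}$. In particular, each value of $U_J^m$ lies in the linear span of the functions $F^\flat$ with $F\in\mathcal F_m(J)$.

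Let $w_K$ be the supremum of $|\phi(Y_K^\flat)|$ over the admissible terms of degree $m$ on $K$. Optimizing the coefficients $c_K$ shows that, within one generation,
$$\sum_Kw_K^2\le\|\phi\|_{m,J}^2. \tag{A.5}$$

If $K$ is a singleton, then $\phi(\Delta_K)$ is conditionally centered and bounded by $\rho^mw_K$. Otherwise, condition on the states up to the end of $K'$. Since $V^a_{K'}$ is $b_a$ times an average of functions $A^*$, the functional $\psi(g)=\phi(V^a_{K'}g)$ satisfies
$$\|\psi\|_{m-a,K''}\le b_aw_K .$$
By (A.4) in degree $m-a$, the variable $\phi(V^a_{K'}U^{m-a}_{K''})$ is $b_a\sigma_{m-a}w_K$-sub-Gaussian.

In both cases $\phi(\Delta_K)$ is $(\sigma_m/H)w_K$-sub-Gaussian given the states before $K$. Sum over one generation using (A.5), and then over the at most $H$ generations. Jensen's inequality for the conditional expectation gives (A.4).

Now fix the starting state, and let $u$ be any value of $U_J^m$. It has conditional probability at least $e^{-Q}$. If $\|\phi\|_{m,J}\le1$, then (A.4) gives $e^{-Q+\lambda\phi(u)}\le e^{\lambda^2\sigma_m^2/2}$ for all $\lambda$. Hence $\phi(u)\le\sigma_m\sqrt{2Q}$.

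Apply the Hahn–Banach theorem to the seminorm
$$u\mapsto\inf\Big\{\sum_i|\lambda_i|:\ u=\sum_i\lambda_iF_i^\flat\text{ is a finite sum with }F_i\in\mathcal F_m(J)\Big\}.$$
It shows that this infimum is at most $\sigma_m\sqrt{2Q}<b_m$. The class $\mathcal F_m(J)$ is symmetric and contains the empty sum, so we obtain $\mu$. ∎

By (A.2), $|V_J^m|\le\varepsilon^m$ everywhere.

### A.4 Comparison with the likelihood ratio

Fix $\theta$. Put
$$W_J=1+\sum_{m\le D}V_J^m,\qquad d_J=\sum_{m\le D}\mathbb E|U_J^m-V_J^m|,\qquad E_J=\mathbb E(W_J-X_J)_+ .$$
We have $|W_J-1|\le2\varepsilon$.

Expand $W_{J'}W_{J''}$ and compare with (A.3). The terms of total degree above $D$ contribute at most $D^2\varepsilon^{D+1}\le T^{-2}$. Therefore
$$\mathbb E\big|W_J-\mathbb E[W_{J'}W_{J''}\mid\mathcal G_J]\big|\le d_J+d_{J'}+2d_{J''}+T^{-2}.$$

For nonnegative numbers, $(ww'-xx')_+\le w'(w-x)_++w(w'-x')_+$. With (A.1) and Jensen's inequality this gives
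$$E_J\le(1+2\varepsilon)(E_{J'}+E_{J''})+d_J+d_{J'}+2d_{J''}+T^{-2}.$$
For singletons, Lemma A.1 gives $E_J\le d_J+T^{-2}$. There are fewer than $2T$ dyadic intervals, and $(1+2\varepsilon)^H\le2$. Hence
$$\mathrm{TV}(P_\theta,P_0)\le2\varepsilon+E_{[T]}\le C\varepsilon+C\sum_Jd_J. \tag{A.6}$$

### A.5 Construction of the random formula

Consider the following experiment, which does not involve $\theta$. Draw the seed and a run of the modified learner under the null. For each $J$ and $m$, draw $F_{J,m}$ from the measure of Lemma A.3. Collect the lists of Lemma A.2 for all these formulas. The collection has at most $HD^2$ formulas for each dyadic interval.

Let $N(\theta)$ be the expected number of collected formulas that fire on $\theta$. Average (A.6) over the seed, use Lemma A.2 and (A.2), and undo the modification of the learner. This gives
$$\mathrm{TV}(P_\theta,P_0)\le C\varepsilon\,(1+N(\theta)). \tag{A.7}$$

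For dyadic $I$ and $m\le D$, define a random formula $G_{I,m}$ as follows. Run the experiment, pad the formulas for $I$ with empty sums to exactly $HD^2$, and pick one uniformly. Replace it by the empty sum if its degree is not $m$. Then
$$\sum_{I,m}\Pr(G_{I,m}\text{ fires on }\theta)=\frac{N(\theta)}{HD^2}.$$

Finally, choose a generation and a degree $m$ uniformly. Draw $G_{I,m}$ *independently* for the intervals $I$ of that generation, and set
$$F=T^{-1/2}\sum_IG_{I,m}.$$
This formula has order at most $2D$, and it fires whenever one of the $G_{I,m}$ does.

Suppose $\mathrm{TV}(P_\theta,P_0)\ge T^{-\delta/4}$. By (A.7), $N(\theta)\ge H^2D^3$. For at least one of the $HD$ choices of generation and degree, the firing probabilities therefore sum to at least one. By independence, $F$ fires with probability at least $(1-e^{-1})/(HD)$. Since $\mathrm{TV}\le1$, the theorem follows. ∎

## Appendix B. Proof of Theorem 5.6

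For the lower bounds, let $p(t)=\sum_{i=0}^k\alpha_it^i$ with $\alpha$ uniform on $(\mathbb R/\mathbb Z)^{k+1}$. Norms and expectations refer to this measure. For $\nu\in\mathbb Z^T$,
$$\theta^\nu:=\prod_t\theta_t^{\nu_t}=e(\alpha\cdot\xi),\qquad\text{where }\xi_i=\sum_t\nu_tt^i.$$
The polynomial $f_\nu(u)=\sum_t\nu_t(u-t)^k$ is a linear function of the frequency $\xi$.

For $\nu$ supported in an interval $J$ with left endpoint $u_J$, write
$$f_\nu(u_J+v)=\sum_{i=0}^ka_iv^i,\qquad a_i=(-1)^{k-i}\binom ki\mu_{k-i},\qquad \mu_h=\sum_t\nu_t(t-u_J)^h .$$
The $a_i$ are integers, and $\xi\mapsto(\mu_0,\dots,\mu_k)$ is an automorphism of $\mathbb Z^{k+1}$.

### B.1 Decoupling for signed clusters

We use the theorem of Bourgain et al. (2016); see Guo et al. (2021) for the formulation with Fourier supports. It is proved there for $q=n(n+1)$. The other exponents follow by the standard interpolation with $L^2$ and $L^\infty$.

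**Theorem B.1 (Bourgain–Demeter–Guth).** *Let $\Gamma_n(v)=(v,\dots,v^n)$, $q\ge2$ and $\epsilon>0$. Suppose $g_1,\dots,g_K$ are Schwartz functions on $\mathbb R^n$, and the Fourier support of $g_a$ lies within distance $C_0K^{-n}$ of $\Gamma_n([\frac{a-1}K,\frac aK])$. Then*
$$\Big\|\sum_ag_a\Big\|_q\le C_{n,q,\epsilon,C_0}\,K^\epsilon\max\Big\{1,K^{\frac12-\frac{n(n+1)}{2q}}\Big\}\Big(\sum_a\|g_a\|_q^2\Big)^{1/2}.$$

The same inequality holds for trigonometric polynomials on a torus, if one real linear map $\Phi$ sends their frequencies into these neighborhoods. To see this, apply the theorem to $y\mapsto\psi(y)g_a(\alpha+\Phi^\top y)$, where $\psi$ is a nonzero Schwartz function with Fourier support in the ball of radius $K^{-n}$. Then take $L^q$ norms in $\alpha$ and use Minkowski's inequality.

For $q\le n(n+1)+2$, the maximum in the theorem is at most $K^{1/q}$.

**Lemma B.2.** *Fix $1\le n\le k$ and $2\le q\le n(n+1)+2$, and let $1\le N\le N_0$. Let $J$ range over disjoint intervals with $N\le|J|<2N$, all inside a subinterval of $[T]$ of length $M$. Let $Y_J$ be a linear combination of characters $\theta^\nu$ such that $\nu$ is supported in $J$, $\|\nu\|_1\le C$, and*
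$$0<\max_i|a_i|N_0^i\le C\max_{i\ge n}|a_i|N_0^i . \tag{B.1}$$
*Then*
$$\Big\|\sum_JY_J\Big\|_q\lessapprox\Big(\frac MN\Big)^{1/q}\Big(\frac{N_0}N\Big)^{\frac12-\frac1q}\Big(\sum_J\|Y_J\|_q^2\Big)^{1/2}.$$

*Proof.* Fix $\epsilon>0$ and put $K=\lceil T^\epsilon\rceil$.

*Localizing the coefficients.* Each $a_i$ is an integer of size $O(T^k)$. Partition its range into $O(K^k\log T)$ intervals, each of which is $\{0\}$ or consists of numbers within a factor $1+K^{-k}$ of one another.

Restricting the frequencies of $Y_J$ to a product of such intervals is a Fourier projection onto a box in the coordinates $\mu$. By the M. Riesz theorem, it is bounded on $L^q$ uniformly in $J$ and in the box. At a cost $O((K^k\log T)^{k+1})$ we may therefore assume that
$$a_i=\lambda_i\,(1+O(K^{-k}))\qquad(0\le i\le k)$$
for all frequencies of all the $Y_J$. The vector $\lambda\ne0$ does not depend on $J$, and it satisfies (B.1) with a larger constant.

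*The scales.* Put $L_s=NK^s$ for $0\le s\le s_*$, where $s_*$ is the least index with $L_{s_*}\ge M$. Thus $s_*\le1+1/\epsilon$. Cover the points $u_J$ by one half-open real interval of length $L_{s_*}$, and split it repeatedly into $K$ equal parts. Group the $Y_J$ according to the part containing $u_J$. A part of length $L_0$ contains at most one $u_J$.

Call $s\ge1$ *exceptional* if two of the nonzero numbers $|\lambda_i|L_s^i$ have a ratio in $[K^{-k},K^k]$. Each such ratio is monotone in $s$ and changes by a factor of at least $K$ per step. Hence there are $O_k(1)$ exceptional indices.

If $s$ is exceptional or $L_s<N_0$, we pass from scale $L_s$ to scale $L_{s-1}$ by Cauchy–Schwarz. This costs $K^{1/2}$.

*The other steps.* At any other scale $L=L_s$, one number $|\lambda_i|L^i$ exceeds all the others by a factor $K^k$. Since $L\ge N_0$, condition (B.1) forces $i\ge n$.

Consider a part $[u,u+L)$, and put $v_J=(u_J-u)/L$ for the points $u_J$ in it. For each frequency of $Y_J$,
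$$\frac{f_\nu(u+Lv)}{\lambda_iL^i}=\sum_h\frac{a_hL^h}{\lambda_iL^i}(v-v_J)^h=(v-v_J)^i+O(K^{-k}),$$
coefficient by coefficient in $v$.

The coefficients of $v^{i-1},\dots,v^0$ on the left are linear functions of $\xi$ that do not depend on $J$. After division by signed binomial coefficients, they form a point within $O(K^{-i})$ of $\Gamma_i(v_J)$. Theorem B.1 in dimension $i$ therefore splits this part at a cost $C_\epsilon K^{\epsilon+1/q}$.

*Total cost.* The steps with $L_s<N_0$ exceed the rate $K^{1/q}$ per step by a total factor of at most $(N_0/N)^{1/2-1/q}$. The product of all costs is thus at most
$$C_\epsilon T^{O_k(\epsilon)}(M/N)^{1/q}(N_0/N)^{1/2-1/q}.$$
Since $\epsilon$ is arbitrary, the lemma follows. ∎

**Lemma B.3.** *Suppose $\nu\ne0$ is supported in $J$, where $N\le|J|<2N$, and $\|\nu\|_1\le m$.*

1. *If $m<2k$, then (B.1) holds with $n=k-\lfloor m/2\rfloor$ and $N_0=N$.*
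2. *If $m=2k$ and $P(k-1)>k$, then (B.1) holds with $n=1$ and $N_0=N^k$.*

*Proof.* (1) The number $|a_i|N^i$ is comparable to $N^k\,|\mu_{k-i}|/N^{k-i}$. If $\mu_0\ne0$, then $|\mu_h|/N^h\le C\le C|\mu_0|$ for all $h\le k$. So the index $i=k$ attains the maximum up to a constant.

If $\mu_0=0$, then $\nu$ is the difference of two distinct multisets of the same size $r\le\lfloor m/2\rfloor$. After rescaling $J$ into $[0,2]$, the number $\mu_h/N^h$ is the difference of their $h$-th power sums. By Newton's identities, every power sum is a polynomial in the first $r$, and those $r$ determine the multiset. Polynomials are Lipschitz on bounded sets, so
$$0<\max_{h\le k}\frac{|\mu_h|}{N^h}\le C\max_{h\le r}\frac{|\mu_h|}{N^h}.$$
The indices $h\le r$ correspond to $i\ge k-r\ge n$.

(2) Since $\|\nu\|_1<2P(k-1)$, one of $\mu_0,\dots,\mu_{k-1}$ is nonzero. Thus $|a_i|\ge1$ for some $i\ge1$, while $|a_0|\le CN^k$. ∎

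### B.2 Lower bounds

In both models, a leaf of degree $m$ is a trigonometric polynomial in $\theta_t$ of degree at most $m$ with no constant term. A formula of degree $m$ on $J$ is therefore a combination of characters $\theta^\nu$ with $\nu$ supported in $J$ and $0<\|\nu\|_1\le m$. By Corollary 5.3 and Lemma 5.4, condition (5.1) implies $\gamma_k\ge2j$.

**The bound $2P(k)$.** We have $\mathbb E\theta^\nu=0$ whenever $0<\|\nu\|_1<2P(k)$. So the moments of $\theta$ of order below $2P(k)$ agree with those of independent uniform phases. Apply Proposition 5.5 with $j=P(k)$.

**The bound $4k$.** We prove (5.1) with $j=2k$ by induction on the degree $m$. Let $G$ live on an interval of length $M$, and put $q=2j/m$.

Flatten nested sums to write $G=\sum_Jc_JY_J$. Here the intervals $J$ are disjoint, $\sum_J|c_J|^2\le1$, and each $Y_J$ is a leaf or a product. Leaves are bounded by one. For products, (5.2) and the induction hypothesis apply. Hence
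$$\mathbb E|Y_J|^q\lessapprox|J| .$$

If $m\ge j$, then $q\le2$, and (5.3) completes the step.

If $m<2k$, put $n=k-\lfloor m/2\rfloor$. The condition $q\le n(n+1)+2$ reads
$$j\le\frac m2\big(n(n+1)+2\big). \tag{B.2}$$
For $m=1$, the right side is $k(k+1)/2+1\ge2k$. For $m\ge2$, put $r=\lfloor m/2\rfloor$. The right side is then at least
$$rn(n+1)+2r\ge2n+2r=2k.$$

So Lemmas B.2 and B.3(1) apply to the terms with $N\le|J|<2N$. Their sum has $L^q$ norm $\lessapprox(M/N)^{1/q}N^{1/q}=M^{1/q}$. Summing over the $O(\log T)$ dyadic values of $N$ completes the induction.

For $m=1$, the same argument works with $j=k(k+1)/2+1$. This is the lower bound in Remark 5.7.

**The bound $4k+1/k$.** Suppose $P(k-1)>k$. Then $k\ge3$, because ideal solutions of sizes one and two exist.

For $k\ge3$, both estimates following (B.2) are strict inequalities between integers. The preceding induction therefore proves (5.1) with exponent $2k+1$ in all degrees $m<2k$.

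Now take $j=2k+\frac1{2k}$. Degrees $m<2k$ follow by Jensen's inequality.

For $m=2k$ we have $q=2+\frac1{2k^2}$. The factors of each product $Y_J$ have degree below $2k$. So (5.2) with $u=2k+1$, followed by Jensen's inequality, gives
$$\mathbb E|Y_J|^q\lessapprox|J|^{j/(2k+1)}.$$
By Lemmas B.2 and B.3(2), the sum of the terms with $N\le|J|<2N$ has $q$-th moment
$$\lessapprox\frac MN\,N^{(k-1)/(4k^2)}\,N^{j/(2k+1)}\le M .$$
The last step uses
$$\frac{k-1}{4k^2}\le\frac1{4k}\le1-\frac j{2k+1}.$$
Summing over dyadic $N$ settles degree $2k$. Degrees $m\ge2k+1$ exceed $j$ and follow from (5.2) and (5.3) as before. Hence $\gamma_k\ge2j=4k+1/k$.

### B.3 Upper bounds

By Corollary 5.3 it suffices to construct formulas that fire. Let $h\ne0$, and let the arm $x$ be uniform on the $L$-th roots of unity, where $L>2|h|$. Expanding $(\bar xz+x\bar z)^{|h|}$ gives
$$\mathbb E_x\big[x^h\,\ell_{x,|h|}(z)\big]=2^{-|h|-1}z^h\qquad(|z|=1). \tag{B.3}$$
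Below, the arms $x_t$ are independent with this law, for a sufficiently large fixed $L$.

**The bound $4P(k-1)$.** Let $\nu$ be a minimal solution of degree $k-1$, supported in $[w]$, and put $M=\lfloor T/w\rfloor$. Define
$$F=M^{-1/2}\sum_{b=0}^{M-1}\ \prod_{t:\,\nu_t\ne0}x_{bw+t}^{\nu_t}\;\ell_{x_{bw+t},|\nu_t|}(\theta_{bw+t}).$$
The powers of the arms are absorbed into the coefficients of the sum. So $F$ is a formula of degree $2P(k-1)$ and bounded order. If all $|\nu_t|\le1$, it is also admissible in (M).

The $M$ products are independent and bounded by one. By (B.3), the $b$-th has mean
$$c\,e\Big(\sum_t\nu_t\,p(bw+t)\Big)=c\,e\Big(\alpha_k\sum_t\nu_tt^k\Big),$$
where $c>0$ depends only on $\nu$. This mean does not depend on $b$. By Chebyshev's inequality, $|F|\ge c\sqrt M/2$ with probability tending to one, uniformly in $p$. Hence $\omega(\mathcal W_k)\ge1/(4P(k-1))$.

**The bound $k(k+1)+2$.** Put $k_*=k(k+1)/2$ and $N=\lfloor T^{1/(k_*+1)}\rfloor$. Take $N^{k_*}$ disjoint windows $t_0+[N]$.

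Independently in each window, draw $g(u)=\sum_{i=1}^kg_iu^i$, with $g_i$ uniform among the multiples of $(100kN^i)^{-1}$ in $[0,1)$. Form the linear sum
$$G=N^{-1/2}\sum_{u=1}^Ne(-g(u))\,x_{t_0+u}\,\ell_{x_{t_0+u},1}(\theta_{t_0+u}).$$

With probability at least $cN^{-k_*}$, the number $p(t_0+u)-p(t_0)-g(u)$ is within $1/100$ of an integer for every $u\in[N]$. Given such a $g$, the sum $G$ has variance at most one, and by (B.3) its mean has modulus at least $\sqrt N/5$.

With probability bounded below, some window therefore has $|G|>\sqrt N/10$. The normalized sum of all the $G$ then fires at that level. Hence $\omega(\mathcal W_k)\ge1/(2k_*+2)$, using only formulas of degree one. This completes the proof of Theorem 5.6. ∎
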